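\documentclass{article}
\usepackage[margin=0.7in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Feedback codes and active hypothesis tests have no single-letter error exponent.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the best error exponent of fixed-length codes on a discrete memoryless channel with noiseless feedback. For a fixed number of messages this is a special case of Active Simple Hypothesis Testing (ASHT), whose optimal exponent is known to be the value of a differential game. A closed expression for the feedback exponent has been sought since Berlekamp's thesis of 1964. We prove that none exists. For suitable fixed alphabets, the exponent, as a function of a strictly positive transition matrix, is not given by any finite combination of arithmetic operations, exponentials, logarithms and finite-dimensional optimizations. Indeed, it is not definable in any o-minimal structure. This holds at any prescribed rate, at any prescribed fraction of capacity, at zero rate, and for any fixed number $m\ge 12$ of messages. The same conclusion follows for the minimax exponent of ASHT. The proof constructs a channel on which the coding game tests whether a switched linear system stays inside a polytope. It also shows that comparing the low-noise growth rate of the zero-rate exponent with a given rational number is undecidable.
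\end{abstract}

\section{Introduction.}\label{sec:intro}
In Active Simple Hypothesis Testing (ASHT) an agent must identify one of $m$ hypotheses from $T$ observations, and before each observation it chooses which experiment, or arm, to use. The oldest instance is communication with feedback. There the hypotheses are messages, an arm is an assignment of a channel input to every message, and the observation is the channel output. In both problems the quantity of interest is the best exponential rate at which the error probability can decay with $T$.

The neighbouring problems have short answers. Two hypotheses, non-adaptive sampling, zero-rate coding without feedback, and variable-length coding with feedback all lead to a finite-dimensional optimization of information quantities, usually called a single-letter formula. For adaptive sampling with a fixed budget the known exact descriptions are dynamic. In particular, \citet{vijayan2025} identified the exponent with the value of a differential game, gave finite-dimensional upper and lower bounds, and asked for a more explicit description of that value.

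We show that the dynamic description cannot be replaced by a finite formula. This remains true in the very symmetric special case of feedback coding, and it persists when the number of messages grows exponentially. The problem of finding a single-letter expression for the fixed-length feedback reliability function of a general channel therefore has a negative answer.\\

\textbf{Literature Review:} In information theory, \citet{berlekamp1964} studied block codes with feedback and found the zero-rate exponent of the binary symmetric channel. Achievable exponents were given by \citet{zigangirov1970} and \citet{dyachkov1975}, and a general converse by \citet{haroutunian1977}. The sphere packing bound holds with feedback (see \citealp{nakiboglu2019}), which determines the exponent above the critical rate. The recent preprint \citet{preprint2026} represents the exponent at positive rates through a deterministic game. For variable-length codes, \citet{burnashev1976} obtained a single-letter answer at all rates.

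In active testing, \citet{hayashi2009} showed that for two hypotheses the exponent is the largest Chernoff information of an arm. \citet{nitinawarat2013} found the best non-adaptive exponent, showed that adaptivity can improve it, and left the adaptive exponent open. \citet{komiyama2022} characterized it as a limit of batched bounds, and \citet{vijayan2025} turned this limit into a Hamilton-Jacobi-Isaacs equation.

The question of what a single-letter formula is, and how one could rule it out, was raised by \citet{korner1987}. Negative results are known for models with more structure than ours. \citet{elkouss2018} embedded probabilistic automata in channels with memory, \citet{agarwal2018} excluded a class of finite-letter formulas for such channels, and \citet{li2023} proved that network coding is undecidable. We also use probabilistic automata, but our channel is memoryless and has one sender and one receiver. Using payoff coordinates as counters, and letting each player punish the other for cheating, is a familiar device in undecidability proofs for games (see \citealp{velner2015}).\\

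\textbf{Contribution of the current work:}
\begin{enumerate}
\item We prove that the fixed-length feedback exponent has no finite formula, at positive rates, at zero rate, and for every fixed number $m\ge12$ of messages (Theorem \ref{thm:main}). The alphabets are fixed and all transition probabilities are positive.
\item We deduce that the minimax exponent of ASHT has no finite formula (Corollary \ref{cor:asht}). Hence no finite-dimensional refinement of the known upper or lower bounds is tight on all instances.
\item We prove that the threshold problem for the low-noise growth rate of the zero-rate exponent is undecidable (Theorem \ref{thm:undecidable}).
\end{enumerate}
All three follow from one construction (Theorem \ref{thm:simulation}). Its main difficulty is that the designer of a channel does not choose the arms. The encoder may permute the messages, merge them, or run different parts of the channel on different groups of messages, and the construction has to withstand all of this.\\

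\textbf{Organization of the paper:} Section \ref{sec:prelim} defines the problem and Section \ref{sec:previous} states the earlier results that we use. Section \ref{sec:results} gives the main theorems and reduces them to a deterministic game. Section \ref{sec:games} builds a vector game that follows a linear system, and Section \ref{sec:channel} turns this game into a channel. Sections \ref{sec:summary} and \ref{sec:future} contain a summary and open problems. All proofs are in the Appendix.

\section{Preliminaries.}\label{sec:prelim}
We write $[m]=\{1,\dots,m\}$, $e_i$ for the standard basis vectors and $\one$ for the all-ones vector. The norm $\|\cdot\|$ is the maximum norm, or the associated operator norm. The coordinates of $x$ in decreasing order are $x_{[1]}\ge x_{[2]}\ge\cdots$. A permutation $\pi$ acts on vectors by $(\pi x)_{\pi(i)}=x_i$. Logarithms are natural. A term $O(1)$ is bounded uniformly over horizons, rounds and plays of the game under discussion.

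\subsection{Assumptions.}
\begin{enumerate}
\item A channel $W(y|u)$ is memoryless, with a finite input alphabet $\cU$ and a finite output alphabet $\cY$. It is \emph{positive} if all its entries are positive. Its capacity is $\mathrm{Cap}(W)$.
\item Feedback is noiseless and has no delay, and the number $T$ of channel uses is fixed in advance.
\end{enumerate}

\subsection{Problem Formulation.}
A feedback code for $m$ messages chooses, in each round and as a function of the earlier outputs, an assignment $a\in\cU^m$. If the message is $i$, the input is $a_i$. After $T$ rounds the decoder guesses the message. Let $P_e(m,T,W)$ be the least average error probability of such a code. It is non-decreasing in $m$, since one can delete the message with the largest error probability.

\begin{definition}[Feedback exponents]
For $m\ge2$ and $R>0$ let
\[
E_m(W)=\liminf_{T\to\infty}-\frac{\log P_e(m,T,W)}{T},\qquad
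E(R,W)=\liminf_{T\to\infty}-\frac{\log P_e(\lceil e^{RT}\rceil,T,W)}{T}.
\]
The two usual zero-rate exponents are $E_\infty(W)=\lim_{m\to\infty}E_m(W)$ and $E(0^+,W)=\lim_{R\downarrow0}E(R,W)$.
\end{definition}
Our proofs work equally well with $\limsup$ in these definitions.

An ASHT problem is a class $\xi=\{\nu^1,\dots,\nu^m\}$ of $K$-armed bandits, where $\nu^i_a$ is the law of arm $a$ under hypothesis $i$. Its minimax exponent $R^{go}_\infty(\xi)$ is the best exponent of the largest of the $m$ error probabilities. A positive channel defines a class $\xi(W,m)$ with arms $a\in\cU^m$ and $\nu^i_a=W(\cdot|a_i)$. Deterministic algorithms for this class are exactly feedback codes. Randomization does not lower the average error, and the largest error is at most $m$ times the average. Therefore
\begin{equation}\label{eq:link}
E_m(W)=R^{go}_\infty(\xi(W,m)).
\end{equation}

\begin{definition}[Finite formula]\label{def:formula}
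A function of finitely many real variables has a \textbf{finite formula} if its graph can be described by a finite expression built from real variables, real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and the quantifiers $\exists$ and $\forall$ over real numbers.
\end{definition}
This class is closed under composition, case distinctions, limits in a real parameter, and suprema and infima over finite-dimensional sets described in the same way. For given alphabets it contains entropy, mutual information, and the Kullback-Leibler and R\'enyi divergences. It thus contains every single-letter or $\ell$-letter expression in which $\ell$ and the ranges of the auxiliary variables are bounded in terms of the alphabet sizes. Examples are the random coding, expurgated, sphere packing and Haroutunian exponents. We allow a different formula for each pair of alphabets and each rate.

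The question addressed in this work is:\\

\emph{\large Is the optimal fixed-length error exponent with feedback given by a finite formula?}

\section{Previous relevant work.}\label{sec:previous}
We recall two works that motivate the question and two tools that we use.\\

\underline{\textbf{\citet{berlekamp1964}:}} For the binary symmetric channel with crossover probability $\epsilon$, this work gives the zero-rate feedback exponent
\[
-\log\big(\epsilon^{1/3}(1-\epsilon)^{2/3}+\epsilon^{2/3}(1-\epsilon)^{1/3}\big).
\]
Without feedback it solves the zero-rate problem for every positive channel (see also \citealp{sgb1967}). The exponent is
\[
\max_{P}\ -\sum_{u,u'}P(u)P(u')\log\sum_y\sqrt{W(y|u)W(y|u')},
\]
where $P$ ranges over input distributions. This is a finite formula.\\

\underline{\textbf{\citet{vijayan2025}:}} \citet{komiyama2022} showed that $R^{go}_\infty$ is the limit of upper bounds $R^{go}_B$ indexed by a number $B$ of batches. \citet{vijayan2025} showed that this limit equals $V(0,0)$, where $V$ is the viscosity solution of $\partial_tV+H(\nabla_xV)=0$ whose terminal value $V(x,1)$ is the second smallest coordinate of $x$. For a probability vector $p$,
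\begin{equation}\label{eq:hamiltonian}
H(p)=\max_a\ -\log\sum_y\prod_i\nu^i_a(y)^{p_i}.
\end{equation}
The same work derives an upper bound $R_{Hopf}$ from the Hopf formula and a lower bound $R_{approach}$ from Blackwell approachability. Both have finite formulas, and so does each $R^{go}_B$. Our proofs do not use the differential equation, but the games below are low-noise versions of this game. The general link between finite-horizon vector games and differential games goes back to \citet{vieille1992}.\\

\underline{\textbf{\citet{wilkie1996} and \citet{speissegger1999}:}} Replace $\exp$ in Definition \ref{def:formula} by an arbitrary collection of real functions. The sets and functions that can then be described are called \emph{definable} in this expansion of the real field. The expansion is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals.
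\begin{theorem}[\citealp{wilkie1996,speissegger1999}]\label{thm:omin}
The real field with $\exp$ is o-minimal. More generally, every o-minimal expansion of the real field remains o-minimal when $\exp$ is added.
\end{theorem}

\underline{\textbf{\citet{paz1971}:}} The emptiness problem for probabilistic automata is undecidable. We use the following form, for which see also \citet{blondel2003}.
\begin{theorem}\label{thm:paz}
No algorithm can decide the following. Given rational column-stochastic matrices $A_1,\dots,A_q$ of size $n$, a rational probability vector $z_0$, a vector $f\in\{0,1\}^n$ and a rational $\kappa$, is there a word $\ell_1,\dots,\ell_J$ with $\ip{f}{A_{\ell_J}\cdots A_{\ell_1}z_0}>\kappa$?
\end{theorem}

\section{Non-existence of a formula.}\label{sec:results}
\subsection{Main results.}
\begin{theorem}\label{thm:main}
For every $R_0>0$ there are finite alphabets $\cU,\cY$ such that none of the following functions of a positive channel $W$ from $\cU$ to $\cY$ has a finite formula:
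\begin{enumerate}
\item $E(R,W)$, for any fixed $R\in(0,R_0]$;
\item $E(\theta\,\mathrm{Cap}(W),W)$, for any fixed $\theta\in(0,1)$, on channels of positive capacity;
\item $E(0^+,W)$ and $E_\infty(W)$;
\item $E_m(W)$, for any fixed $m\ge12$.
\end{enumerate}
Moreover, none of them is definable in any o-minimal expansion of the real field.
\end{theorem}

Item 4 and equation \eqref{eq:link} give the following.
\begin{corollary}\label{cor:asht}
For every $m\ge12$ there are a number of arms and a finite observation alphabet for which $\xi\mapsto R^{go}_\infty(\xi)$, on classes of $m$ bandits with full support, has no finite formula.
\end{corollary}
For instance, there is no $B$ depending only on the sizes of the problem for which $R^{go}_B=R^{go}_\infty$ always holds.

A \emph{cost matrix} is a map $c:\cU\times\cY\to[0,\infty]$ with a zero in every row. For $\epsilon\in(0,1)$ it defines the channel $W_\epsilon(y|u)=\epsilon^{c(u,y)}/\sum_{y'}\epsilon^{c(u,y')}$.
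\begin{theorem}\label{thm:undecidable}
No algorithm can decide, given a cost matrix with rational or infinite entries and a rational $\tau$, whether
\[
\lim_{\epsilon\to0}\frac{E_\infty(W_\epsilon)}{\log(1/\epsilon)}\ge\tau .
\]
\end{theorem}

\begin{remark}
These results concern exact expressions valid for all channels of a given size. They do not exclude numerical approximation, infinite-dimensional variational descriptions, or formulas on part of the domain, such as the one above the critical rate.
\end{remark}

\subsection{Reduction to a deterministic game.}
The \emph{cost game} of $c$ has $m$ messages and $T$ rounds. In each round the agent picks $a\in\cU^m$, nature then picks $y\in\cY$, and message $i$ is charged $c(a_i,y)$. The agent maximizes, and nature minimizes, the second smallest total charge. We denote the value by $v_c(m,T)$. The Hamiltonian of this game is $\max_a\min_y\sum_ip_i\,c(a_i,y)$, the low-noise limit of \eqref{eq:hamiltonian} after rescaling.

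\begin{lemma}\label{lem:lownoise}
Let $N>0$ and $\beta\ge0$. Suppose that $e^{-\beta}e^{-Nc(u,y)}\le W(y|u)\le e^{\beta}e^{-Nc(u,y)}$ for all $u,y$. Then
\[
Nv_c(m,T)-T(\beta+\log|\cY|)\ \le\ -\log P_e(m,T,W)\ \le\ Nv_c(m,T)+T\beta+\log m .
\]
\end{lemma}
The proof is in Appendix \ref{app:lownoise}. We next describe the dynamical problem that cost games will encode.

\begin{definition}[Orbit system]
An \textbf{orbit system} $\cO=(C,A_1,\dots,A_q,z_0)$ of dimension $n$ consists of a polytope $C\subseteq[0,1]^n$, matrices with $A_\ell C\subseteq[0,1]^n$, and a point $z_0\in C$. It is \textbf{safe} if $A_{\ell_J}\cdots A_{\ell_1}z_0\in C$ for every word $\ell_1,\dots,\ell_J$.
\end{definition}

For $h>0$ let $c^h$ be the matrix $c$ with its infinite entries replaced by $h$. Clearly $v_{c^h}\le v_c$.

\begin{theorem}[Simulation]\label{thm:simulation}
Let $n\ge1$ and $k=2n+6$. There is a rational $\tau>0$, computable from $n$, such that for every orbit system $\cO$ of dimension $n$ and every large enough integer $N_0$ there is a cost matrix $c$ with the following properties.
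\begin{enumerate}
\item The lower bound on $N_0$, the alphabets, and the positions of the infinite entries do not depend on $z_0$. The finite entries are affine in $z_0$. If $\cO$ is rational, an admissible $N_0$ and a rational $c$ can be computed from it.
\item The set $\cU$ is partitioned into $N_0$ blocks. Each block has a \emph{block output}, which costs $0$ on the block and $\infty$ elsewhere.
\end{enumerate}
Further, let $m_T\ge k$ satisfy $T^{-1}\log m_T\to\theta\log N_0$, where $\theta\in[0,1)$.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $\cO$ is safe, then $\sup_{h}\liminf_T v_{c^h}(m_T,T)/T\ge(1-\theta)\tau$.
\item If $\cO$ is not safe, then $\limsup_T v_c(m_T,T)/T\le(1-\theta)\tau'$, where $\tau'<\tau$ depends only on $\cO$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} comes from the following family of systems of dimension three, indexed by $\alpha\in[0,1/3]$:
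\begin{equation}\label{eq:family}
C=\{z\in[0,1]^3:\ 6z_1-5z_2+z_3\ge0\},\qquad A_1=\mathrm{diag}\big(1,\tfrac12,\tfrac14\big),\qquad z_0=(\alpha^2,\alpha,1).
\end{equation}
At the point $A_1^jz_0$ the constraint reads $(2\alpha-2^{-j})(3\alpha-2^{-j})\ge0$. So the system is safe if and only if $2^j\alpha\notin(1/3,1/2)$ for all $j\ge0$. This set of $\alpha$ has infinitely many connected components, and a formula for the exponent would make it definable. The details are in Appendix \ref{app:main}, and Theorem \ref{thm:undecidable} is proved in Appendix \ref{app:undecidable}. The next two sections prove Theorem \ref{thm:simulation}.

\section{A vector game that follows an orbit.}\label{sec:games}
A \emph{vector game} has finitely many arms, each a finite indexed family of vectors called its outcomes. In each round the agent picks an arm, nature picks one of its outcomes, and the outcome is added to the state. The state starts at $0$. Fix an orbit system $\cO$ of dimension $n$.

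\subsection{The token game.}
The game has three integer counters $\chi\in\mathbb Z^3$, an account $b\in\R$ and two ledgers $\zeta^1,\zeta^2\in\R^n$. We think of the gaps
\[
s_1=\chi_{[1]}-\chi_{[2]},\qquad s_2=\chi_{[2]}-\chi_{[3]}
\]
as the numbers of tokens in two bins. Each token carries a point of the orbit, and $\zeta^i$ is meant to be the sum of the points in bin $i$. Nature moves the tokens, and the agent reports the point carried by the token being moved.

An arm consists of a permutation $\omega$ of $\{1,2,3\}$ and, for each move in Table \ref{tab:moves}, a vertex $z$ of $C$ called the report. Nature picks a move. Then $\chi_{\omega(i)}$ increases by $\Delta_i$ for $i=1,2,3$, and the ledgers change as in the table. The account changes by $-(6\Delta_1+4\Delta_2+2\Delta_3)$, plus a fee of $1$ if the move is a protest.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Move & $\Delta$ & Change of $(\zeta^1,\zeta^2)$\\
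\hline
create a token in bin 1 & $(1,0,0)$ & $(z_0,0)$\\
transfer from bin 1 with letter $\ell\in[q]$ & $(0,1,0)$ & $(-z,A_\ell z)$\\
transfer from bin 2 with letter $\ell\in[q]$ & $(0,-1,0)$ & $(A_\ell z,-z)$\\
discard from bin 1 & $(-1,0,0)$ & $(-z,0)$\\
discard from bin 2 & $(0,0,1)$ & $(0,-z)$\\
pass & $(0,0,0)$ & $(0,0)$\\
protest at $i\in\{1,2\}$ & $e_i-e_{i+1}$ & $(0,0)$\\
\hline
\end{tabular}
\caption{Nature's moves in the token game. The point $z$ is the agent's report for that move.}
\label{tab:moves}
\end{table}

Write $\zeta=(\zeta^1,\zeta^2)\in\R^{2n}$. The state of the vector game is $X=(Y,Z)\in\R^3\times\R^{2n+1}$, and its payoff is $\Pi$, where
\[
Y=12\chi+b\one,\qquad Z=\frac1{12n}\big(\zeta,\,-\ip{\one}{\zeta}\big),\qquad \Pi(X)=\max_jY_j+\min_iZ_i .
\]
Every outcome has norm at most $20$. Permuting the three coordinates of $Y$ maps arms to arms.

\begin{proposition}\label{prop:token}
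\begin{enumerate}
\item If $\cO$ is safe, the agent can keep $\Pi(X)\ge\|X\|/10-O(1)$ at all times.
\item If $\cO$ is not safe, there is $\varepsilon>0$ such that for all large $T$ nature can force $\Pi(X)\le-\varepsilon T$ at time $T$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:token}. Taking a token from an empty bin reorders the counters, which pays the agent. If $\omega$ does not sort the counters, a protest pays nature. Finally, whenever a bin is empty nature can end the game without using it again, so its ledger must be close to zero at that moment. This forces the reports to be truthful on average.

\subsection{Making the game fully symmetric.}
An encoder can permute all the messages, whereas the token game tolerates only permutations of $Y$. We remove this restriction by letting nature choose a labelling of the coordinates in each round.

Let $k=2n+6$, and let $S_3\subset S_k$ be the permutations that fix $4,\dots,k$. Put
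\[
\lambda=(0,0,0,1,2,\dots,2n+3)\in\R^k,\qquad f^i=e_{i+3}-2e_{i+4}+e_{i+5}\quad(i\in[2n+1]).
\]
For an integer $Q_0>4k$ define the probability vectors
\[
p^{j,i}=\frac1Q\big(Q_0\one-4\lambda-e_j+f^i\big),\qquad j\in[3],\ i\in[2n+1].
\]
The normalizing constant $Q$ does not depend on $j$ or $i$. Let $\cP_0$ be the set of these vectors, let $\cP$ be the set of all their permutations, and put $p_*=(Q_0-1)/Q$. Coordinate $j$ of $p^{j,i}$ equals $p_*$, and the other two of its first three coordinates equal $p_*+1/Q$. Its remaining coordinates are strictly decreasing and lie in $[p_*-4k/Q,\,p_*)$. All coordinates are positive.

As $Q_0\to\infty$ all coordinates tend to $1/k$. Since $\frac{2k-4}{k}<\frac{2k-3}{k}<\frac{2k-4}{k-1}$, we can fix $Q_0$ so that
\begin{equation}\label{eq:tau0}
(2k-4)\max_{p\in\cP}\|p\|\ \le\ \tau_0:=1+(k-3)p_*\ <\ \frac{2k-4}{k-1}.
\end{equation}

\begin{lemma}\label{lem:linear}
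There are a rational linear map $\Lambda:\R^3\times\R^{2n+1}\to\R^k$ and a rational vector $w\in\R^k$ such that, for all $j$ and $i$,
\[
\ip{p^{j,i}}{\Lambda(Y,Z)}=Y_j+Z_i,\qquad \ip{p^{j,i}}{w}=0,\qquad \ip{\pi p^{j,i}}{w}\ge1\quad\text{for }\pi\notin S_3 .
\]
\end{lemma}
The proof is in Appendix \ref{app:linear}. Put $B=\|\Lambda\|+12k+3$ and $L=20(\|\Lambda\|+B\|w\|)$. Choose one permutation from each coset $\pi S_3$, and call these the \emph{labels}.

An arm of the \emph{labelled game} specifies, for every label $\pi$, an arm $a_\pi$ of the token game and a sign $\eta_\pi=\pm1$. Its outcomes are the vectors
\[
\pi\big(\Lambda v+20B\eta_\pi w\big),\qquad \pi\text{ a label},\quad v\text{ an outcome of }a_\pi .
\]
They have norm at most $L$. We write $x_t\in\R^k$ for the state after $t$ rounds.

\begin{proposition}\label{prop:labelled}
\begin{enumerate}
\item If $\cO$ is safe, the agent can maintain numbers $\mu_t\ge0$, with $\mu_0=0$ and $|\mu_{t+1}-\mu_t|\le20$, and indices $l_t\in[k]$, such that at all times
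\begin{equation}\label{eq:invariant}
\|x_t\|\le k!\,L\mu_t+O(1),\qquad
\ip{p}{x_t}+3Q\mu_t\,(p_{l_t}-p_*)\ge\frac{\mu_t}{10}-O(1)\quad\text{for all }p\in\cP .
\end{equation}
\item If $\cO$ is not safe, there is $\varepsilon>0$ such that for all large $T$ nature can ensure the following, even if the agent may permute the coordinates of each arm it plays. For all $t\le T$ and $l\in[k]$ there is $p\in\cP$ with
\[
p_l\le p_*\qquad\text{and}\qquad \ip{p}{x_t}\le-\varepsilon T+L(T-t).
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:labelled}.

\section{Constructing the channel.}\label{sec:channel}
\subsection{Gadgets, inputs and outputs.}
Let $\rho=k-2$. By \eqref{eq:tau0} we have $1<\tau_0<2\rho/(\rho+1)$. Fix a rational $\delta>0$ so small that $\tau:=\tau_0+\delta L$ satisfies
\begin{equation}\label{eq:delta}
\tau+10\,\delta\,k!\,L^2\le\frac{2\rho}{\rho+1},\qquad 10\,\delta L\,(k!\,L+6Q)\le1 .
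\end{equation}
All these constants depend only on $n$. Let
\[
\cF=\{v\in[0,\infty)^k:\ \ip{p}{v}\le\tau_0\ \text{ for all }p\in\cP\}.
\]
This is a rational polytope, and it is invariant under permutations.

A \emph{gadget} is a set of slots together with a finite indexed family of outcomes. An outcome assigns a non-negative charge to each slot. We use the following gadgets, with disjoint sets of slots.
\begin{enumerate}
\item For each arm of the labelled game, a \emph{main gadget} with $k$ slots. It has the outcome $\tau\one+\delta v$ for each outcome $v$ of the arm.
\item For each vertex $v$ of $\cF$, a \emph{steering gadget} with $k$ slots and the single outcome $v$.
\item The \emph{plain gadget}, with two slots and the single outcome $(1,1)$.
\item The \emph{leader gadget}, with two slots and the outcomes $(2\rho,0)$, $(\rho,1)$ and $(0,2)$.
\end{enumerate}

Let $N_0$ be at least the total number of slots. The input alphabet $\cU$ consists of all slots and enough \emph{dummy} inputs to make $|\cU|=kN_0$. We partition $\cU$ into $N_0$ blocks of size $k$, each containing at most one slot.

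An output $y$ consists of a \emph{list} $S\subset\cU$ with $|S|=k$, together with a choice of outcome for every gadget all of whose slots lie in $S$. The cost matrix is
\[
c(u,y)=\begin{cases}
\infty, & u\notin S,\\
\text{the charge of }u\text{ in the chosen outcome}, & u\text{ is a slot of a gadget contained in }S,\\
0, & \text{otherwise.}
\end{cases}
\]
A block contains no gadget, so taking it as the list gives a block output. The point $z_0$ enters only through the create move, and it enters linearly. Properties 1 and 2 of Theorem \ref{thm:simulation} follow.

\subsection{A fixed number of messages.}
\begin{proposition}\label{prop:fixed}
\begin{enumerate}
\item If $\cO$ is safe, then $v_c(m,T)\ge\tau T-O(1)$ for every fixed $m\ge2$.
\item If $\cO$ is not safe, there is $\tau'<\tau$, depending only on $\cO$, such that $v_c(k,T)\le\tau'T$ for all large $T$.
\end{enumerate}
\end{proposition}
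The two parts are proved in Appendices \ref{app:safe} and \ref{app:unsafe}. The idea is as follows. Call the amount that a message has yet to be charged its demand, and let $\sigma$ be the number of rounds left. The plain gadget finishes the game for the agent once all demands but one are at most $\sigma$. Nature wins once one demand exceeds $\rho\sigma$ and another exceeds $\sigma$. So the agent must pass through a state in which one demand is $\rho\sigma$ and the others are at most $\sigma$. The steering gadgets can reach such a state exactly when the labelled game has been won. The leader gadget protects the agent if nature eliminates a message on the way.

\subsection{Exponentially many messages.}
Every list contains a fraction $1/N_0$ of the inputs. It therefore takes about $\log m_T/\log N_0$ rounds to reduce $m_T$ messages to a bounded number, and nature can make these rounds free of charge. This gives the factor $1-\theta$ in Theorem \ref{thm:simulation}. The argument is in the spirit of the straight-line bound of \citet{sgb1967} and of zero-error list decoding \citep{elias1988}. It is given in Appendix \ref{app:rate}, together with the passage from $c$ to $c^h$.

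\section{Summary.}\label{sec:summary}
We have shown that the game behind feedback coding can follow an arbitrary switched linear system (Theorem \ref{thm:simulation}). The system is encoded in a token game (Proposition \ref{prop:token}), which is made invariant under relabelling of the messages (Proposition \ref{prop:labelled}) and then realized by a memoryless channel (Proposition \ref{prop:fixed}). As a result, neither the fixed-length feedback exponent (Theorem \ref{thm:main}) nor the minimax exponent of ASHT (Corollary \ref{cor:asht}) has a finite formula. The low-noise threshold problem for the zero-rate exponent is undecidable (Theorem \ref{thm:undecidable}).

\section{Future Work.}\label{sec:future}
\begin{enumerate}
\item There is a formula for two hypotheses and none for twelve. Our construction does not settle the cases $3\le m\le11$. The case $m=3$ is of particular interest.
\item Our alphabets are very large. Is there a finite formula for all channels with binary input, or for ASHT with Bernoulli or Gaussian arms?
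\item Theorem \ref{thm:undecidable} concerns a low-noise limit. We have not shown undecidability of the comparison $E_\infty(W)\ge\log r$ for a single rational channel $W$ and a rational $r$.
\end{enumerate}

\newpage
\appendix
\section{Proofs of results in Section \ref{sec:results}.}
\subsection{Proof of Lemma \ref{lem:lownoise}.}\label{app:lownoise}
\begin{proof}
Fix an encoder and use maximum likelihood decoding, which is optimal. For an output sequence $\mathbf y$, let $G(\mathbf y)$ be the second largest of the $m$ likelihoods. The contribution of $\mathbf y$ to the average error is $1/m$ times the sum of all likelihoods except the largest. It lies between $G(\mathbf y)/m$ and $G(\mathbf y)$. Hence the average error lies between $\max_{\mathbf y}G(\mathbf y)/m$ and $|\cY|^T\max_{\mathbf y}G(\mathbf y)$.

Let $g(\mathbf y)$ be the second smallest total charge along $\mathbf y$. Then $G(\mathbf y)$ is within a factor $e^{T\beta}$ of $e^{-Ng(\mathbf y)}$. Encoders are the agent's strategies in the cost game, so the maximum over encoders of $\min_{\mathbf y}g(\mathbf y)$ is $v_c(m,T)$. The claim follows.
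\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}\label{app:main}
\begin{proof}
Apply Theorem \ref{thm:simulation} to the family \eqref{eq:family}, with $n=3$, $k=12$ and $\log N_0>R_0$. This gives cost matrices $c_\alpha$ on fixed alphabets, whose finite entries are polynomials in $\alpha$. For real $h>0$ and $N\ge1$ define the positive channel
\[
W_{\alpha,h,N}(y|u)=\frac{\psi(y)\,e^{-Nc_\alpha^h(u,y)}}{\sum_{y'}\psi(y')\,e^{-Nc^h_\alpha(u,y')}},\qquad
\psi(y)=\begin{cases}1,& y\text{ is a block output},\\ 1/N,&\text{otherwise.}\end{cases}
\]
The denominator lies in $[1,|\cY|]$. So Lemma \ref{lem:lownoise} applies to $c^h_\alpha$ with $\beta=\log(N|\cY|)=o(N)$, and
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\frac{E(R,W_{\alpha,h,N})}{N}=\liminf_{T\to\infty}\frac{v_{c_\alpha^h}(\lceil e^{RT}\rceil,T)}{T},\qquad
\lim_{N\to\infty}\frac{E_{12}(W_{\alpha,h,N})}{N}=\liminf_{T\to\infty}\frac{v_{c_\alpha^h}(12,T)}{T}.
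\end{equation}
As $N\to\infty$ the channel converges to the deterministic map that sends an input to its block output. Hence its capacity converges to $\log N_0$.

Let $F$ be one of the functions in the theorem. Put $\theta=R/\log N_0$ in case 1, keep the given $\theta$ in case 2, and put $\theta=0$ in cases 3 and 4. Define
\[
\Phi(\alpha)=\sup_{h>0}\ \liminf_{N\to\infty}\frac{F(W_{\alpha,h,N})}{N}.
\]
We use the monotonicity of $P_e$ in the number of messages. For every $\theta'\in(\theta,1)$ and all large $N$, we have $F\ge E(\theta'\log N_0,\cdot)$ at $W_{\alpha,h,N}$. If the system is safe, \eqref{eq:limit} and property 3 give $\Phi(\alpha)\ge(1-\theta')\tau$. Hence $\Phi(\alpha)\ge(1-\theta)\tau$.

In the other direction, if $\theta=0$ then $F\le E_{12}$. If $\theta>0$ then $F\le E(\theta'\log N_0,\cdot)$ at $W_{\alpha,h,N}$, for every $\theta'\in(0,\theta)$ and all large $N$. If the system is not safe, \eqref{eq:limit}, the bound $v_{c^h}\le v_c$ and property 4 give $\Phi(\alpha)\le(1-\theta)\tau'<(1-\theta)\tau$. Therefore
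\begin{equation}\label{eq:wild}
\big\{\alpha\in[0,\tfrac13]:\ \Phi(\alpha)\ge(1-\theta)\tau\big\}
=\big\{\alpha\in[0,\tfrac13]:\ 2^j\alpha\notin(\tfrac13,\tfrac12)\text{ for all }j\ge0\big\}.
\end{equation}

Suppose that $F$ is definable in an o-minimal expansion of the real field. By Theorem \ref{thm:omin} we may assume that the expansion contains $\exp$. Then $(\alpha,h,N)\mapsto W_{\alpha,h,N}$ is definable, and so is the left side of \eqref{eq:wild}. But for every $j\ge2$ the right side contains $2^{-j}$ and omits $\frac25 2^{-j}$. It is thus not a finite union of points and intervals, a contradiction. By the first part of Theorem \ref{thm:omin}, $F$ has no finite formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm:undecidable}.}\label{app:undecidable}
\begin{proof}
Apply Lemma \ref{lem:lownoise} with $N=\log(1/\epsilon)$ and $\beta=\log|\cY|$. It shows that $E_m(W_\epsilon)$ is within $2\log|\cY|$ of $N\liminf_Tv_c(m,T)/T$, uniformly in $m$. So the limit in the theorem exists and equals $\lim_m\liminf_Tv_c(m,T)/T$.

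Take an instance of Theorem \ref{thm:paz}, and let $C$ be the set of probability vectors $z$ with $\ip{f}{z}\le\kappa$. If $z_0\notin C$, the empty word answers the question. Otherwise $(C,A_1,\dots,A_q,z_0)$ is a rational orbit system, and it is safe exactly when no word exceeds the threshold. Compute $c$ and $\tau$ by Theorem \ref{thm:simulation}. By properties 3 and 4, applied to constant sequences $m_T$, the limit is at least $\tau$ if and only if the system is safe.
\end{proof}

\section{Proofs of results in Section \ref{sec:games}.}
We need a standard rounding rule, of the kind used for tracking allocations by \citet{garivier2016}.
\begin{lemma}\label{lem:round}
Let $z_1,z_2,\dots$ be points of a fixed polytope, revealed one at a time. On seeing $z_t$ one can choose a vertex $\hat z_t$ so that $\|\sum_{s\le t}(\hat z_s-z_s)\|=O(1)$.
\end{lemma}
\begin{proof}
Write each $z_t$ as a convex combination of the vertices. The deficit of a vertex is its total weight so far minus the number of times it has been chosen. After adding the weights of $z_t$, the deficits sum to $1$. Choose a vertex with positive deficit. Then after each choice all deficits exceed $-1$ and sum to $0$, so they are bounded.
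\end{proof}

\subsection{Proof of Proposition \ref{prop:token}.}\label{app:token}
\begin{proof}
Let
\[
\Psi(\chi)=6\chi_{[1]}+4\chi_{[2]}+2\chi_{[3]}=\max_\omega\big(6\chi_{\omega(1)}+4\chi_{\omega(2)}+2\chi_{\omega(3)}\big),\qquad \Theta=\Psi(\chi)+b .
\]
Then
\begin{equation}\label{eq:maxY}
\max_jY_j=\Theta+6s_1+2s_2 .
\end{equation}
Say that $\omega$ \emph{sorts} $\chi$ if $\chi_{\omega(1)}\ge\chi_{\omega(2)}\ge\chi_{\omega(3)}$. Call a round \emph{regular} if $\omega$ sorts $\chi$, the move is not a protest, and the move does not take a token from an empty bin. In a regular round $\omega$ still sorts the new counters. Hence $\Theta$ is unchanged, and $s_1,s_2$ change as the name of the move indicates. In any round each $s_i$ changes by at most $2$, and $\zeta$ changes by at most $1$ in norm.\\

\textbf{Part 1.} The agent always chooses an $\omega$ that sorts $\chi$. Let $I$ be the number of irregular rounds so far. A protest increases $\Theta$ by at least the fee. After a move that takes from an empty bin, $\omega$ no longer sorts the integer counters, so $\Theta$ increases by at least $2$. Thus $\Theta\ge I$, and by \eqref{eq:maxY},
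\begin{equation}\label{eq:margin}
\max_jY_j\ge I+2(s_1+s_2).
\end{equation}

The agent keeps two bins with $s_1$ and $s_2$ tokens. Each token carries a point of the form $A_{\ell_J}\cdots A_{\ell_1}z_0$, which lies in $C$ because $\cO$ is safe. Suppose first that the agent may report any point of $C$. For a transfer or discard it reports the point of a designated token in the source bin, or $z_0$ if that bin is empty. After a regular round it updates the bins accordingly: a new token carries $z_0$, and a token $z$ transferred with letter $\ell$ becomes $A_\ell z$. After an irregular round it restores the correct numbers of tokens by deleting tokens or adding copies of $z_0$.

In a regular round each ledger changes exactly as the sum of the points in its bin. In an irregular round their difference changes by at most $3$ in norm. So $\|\zeta\|\le s_1+s_2+3I$. To report vertices only, the agent applies Lemma \ref{lem:round} separately to each move, along the rounds in which that move is played. This changes $\zeta$ by $O(1)$ and affects nothing else. By \eqref{eq:margin},
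\[
\|Z\|\le\frac{\|\zeta\|}{6}\le\frac12\max_jY_j+O(1),\qquad
\min_jY_j=\max_jY_j-12(s_1+s_2)\ge-5\max_jY_j .
\]
Therefore $\Pi(X)\ge\frac12\max_jY_j-O(1)$ and $\|X\|\le5\max_jY_j+O(1)$, which proves Part 1.\\

\textbf{Part 2.} Choose a word such that $z^*=A_{\ell_J}\cdots A_{\ell_1}z_0$ is at distance $\kappa>0$ from $C$, and let $\ell_{J+1}$ be any letter. Let $M=\lfloor T/(15J+24)\rfloor$. A constant $\gamma>0$ will be fixed below.

Whenever $\omega$ does not sort $\chi$, nature protests at an index $i$ with $\chi_{\omega(i)}<\chi_{\omega(i+1)}$. The new counter vector is then a convex combination of $\chi$ and a permutation of $\chi$. Both $\Psi$ and $s_1+s_2=\chi_{[1]}-\chi_{[3]}$ are symmetric convex functions, so neither increases, and $s_1+s_2$ falls by at most $2$. The account changes by $-2+1$. Hence each protest lowers $\Theta$ by at least $1$. In the other rounds nature follows this schedule.
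\begin{itemize}
\item In stage $0$ it creates $M$ tokens.
\item In stage $j=1,\dots,J+1$ the source is bin 1 if $j$ is odd and bin 2 if $j$ is even. Nature transfers from the source with letter $\ell_j$ until the source is empty. Let $r_j$ be the ledger of the source at that moment. If $\|r_j\|>\gamma M$ or $j=J+1$, nature goes to the final stage.
\item In the final stage it discards from non-empty bins until both are empty. From then on every $\omega$ sorts $\chi$, and nature passes.
\end{itemize}
All scheduled rounds are regular. Let $I$ now be the total number of protests up to time $T$. Then $\Theta\le-I$ at time $T$, and $s_1+s_2\le M$ throughout. The $2n+1$ coordinates of $Z$ sum to zero, so $\min_iZ_i\le-\|\zeta\|/(24n^2)$. By \eqref{eq:maxY}, at time $T$,
\begin{equation}\label{eq:payoff}
\Pi(X)\le-I+6(s_1+s_2)-\frac{\|\zeta\|}{24n^2}.
\end{equation}

Let $M_j$ be the number of transfers in stage $j$. At the start of that stage, the number of tokens in the source differs from $M$ by at most twice the number of earlier protests. This is clear for $j=1$. For $j\ge2$ it holds because the other bin is empty and transfers preserve $s_1+s_2$. So $M_j\le M+2I$ always, and $|M_j-M|\le2I$ if the stage is completed. There are three cases.

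\emph{Case 1: the bins have not been emptied in the final stage by time $T$.} There are at most $M$ creations and at most $M$ discards. So $T\le(J+3)M+(2J+3)I$, which gives $I\ge7M$. By \eqref{eq:payoff}, $\Pi(X)\le-M$.

\emph{Case 2: the bins have been emptied, and $\|r_j\|>\gamma M$ for some $j$.} The source of stage $j$ is empty when the final stage begins, and it gains tokens only through protests. So at most $2I$ tokens are discarded from it, and $\|\zeta\|\ge\gamma M-2I$ at time $T$. By \eqref{eq:payoff}, $\Pi(X)\le-\gamma M/(24n^2)$.

\emph{Case 3: the bins have been emptied, and $\|r_j\|\le\gamma M$ for all $j\le J+1$.} Let $\Sigma_j\in M_jC$ be the sum of the reports for the transfers of stage $j$, and put $r_0=0$. The ledger rules give
\[
\Sigma_1=Mz_0-r_1,\qquad \Sigma_{j+1}=A_{\ell_j}\Sigma_j+r_{j-1}-r_{j+1}\quad(1\le j\le J).
\]
Hence $\|\Sigma_{J+1}-Mz^*\|\le C_1\gamma M$, where $C_1>0$ depends only on the matrices and on $J$. Fix $\gamma=\kappa/(2C_1)$. Writing $\Sigma_{J+1}=M_{J+1}z$ with $z\in C$, we get
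\[
\kappa M\le\|Mz-Mz^*\|\le2I+\kappa M/2 .
\]
So $I\ge\kappa M/4$, and by \eqref{eq:payoff}, $\Pi(X)\le-\kappa M/4$.

In every case $\Pi(X)$ is at most a fixed negative multiple of $M$. This proves Part 2.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}.}\label{app:linear}
\begin{proof}
Let $g^j=Q_0\one-4\lambda-e_j$. The restrictions of $g^1,g^2,g^3$ to the first three coordinates are linearly independent, since $3Q_0\ne1$. The vectors $f^i$ vanish on these coordinates and are linearly independent. So all these vectors together are independent, and there is a rational $\Lambda$ with $\ip{g^j}{\Lambda(Y,Z)}=QY_j$ and $\ip{f^i}{\Lambda(Y,Z)}=QZ_i$.

We have $\ip{e_j}{\lambda}=0$ for $j\le3$, and $\ip{f^i}{\lambda}=0$. So the integer $\Gamma=Q\ip{p^{j,i}}{\lambda}$ does not depend on $j$ or $i$. The last $k-3$ coordinates of $p^{j,i}$ are strictly decreasing and smaller than the first three. Those of $\lambda$ are strictly increasing and larger than the first three, which are equal. By the rearrangement inequality, $\ip{\pi p^{j,i}}{\lambda}$ is minimized exactly when $\pi\in S_3$. Since $Q\ip{\pi p^{j,i}}{\lambda}$ is an integer, the vector $w=Q\lambda-\Gamma\one$ has the stated properties.
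\end{proof}

\subsection{Proof of Proposition \ref{prop:labelled}.}\label{app:labelled}
\begin{proof}
The set $\cP_0$ is invariant under $S_3$. By Lemma \ref{lem:linear}, the sets $\pi\cP_0$, with $\pi$ a label, partition $\cP$.\\

\textbf{Part 1.} The agent runs one copy of the token game for each label, using the strategy of Proposition \ref{prop:token}. Copy $\pi$ advances only in rounds in which nature picks the label $\pi$. Let $X^\pi=(Y^\pi,Z^\pi)$ be its state, and let $\beta_\pi$ be the sum of $20B\eta_\pi$ over those rounds. Then
\[
x_t=\sum_\pi x^\pi,\qquad x^\pi=\pi\big(\Lambda X^\pi+\beta_\pi w\big).
\]
The agent chooses $\eta_\pi=1$ if $\beta_\pi\le B\|X^\pi\|$, and $\eta_\pi=-1$ otherwise. Since $B\|X^\pi\|$ moves by at most $20B$ in a round, $\beta_\pi$ stays within $40B$ of $B\|X^\pi\|$.

Let $\mu_t=\max_\pi\|X^\pi\|$. The first inequality in \eqref{eq:invariant} follows at once. By Lemma \ref{lem:linear}, for $p\in\cP$,
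\begin{equation}\label{eq:terms}
\ip{p}{x^\pi}=Y^\pi_j+Z^\pi_i\ge-2\mu_t\quad\text{if }p=\pi p^{j,i},\qquad
\ip{p}{x^\pi}\ge(12k+3)\|X^\pi\|-O(1)\quad\text{if }p\notin\pi\cP_0 .
\end{equation}
Let $\pi^*$ attain $\mu_t$, let $j^*$ maximize $Y^{\pi^*}_j$, and put $l=l_t=\pi^*(j^*)$. We check the second inequality in \eqref{eq:invariant} by summing \eqref{eq:terms} over the labels.
\begin{itemize}
\item If $p=\pi^*p^{j^*,i}$, then $p_l=p_*$ and $\ip{p}{x_t}\ge\Pi(X^{\pi^*})-O(1)\ge\mu_t/10-O(1)$.
\item If $p=\pi^*p^{j,i}$ with $j\ne j^*$, then $3Q\mu_t(p_l-p_*)=3\mu_t$ and $\ip{p}{x_t}\ge-2\mu_t-O(1)$.
\item If $p\notin\pi^*\cP_0$, then $3Q\mu_t(p_l-p_*)\ge-12k\mu_t$ and $\ip{p}{x_t}\ge(12k+3)\mu_t-2\mu_t-O(1)$.
\end{itemize}

\textbf{Part 2.} Suppose the agent plays an arm with its coordinates permuted by $\varrho\in S_k$. Nature picks the label $\pi$ for which $\varsigma=\varrho\pi$ lies in $S_3$. If it then picks the outcome $v=(Y',Z')$ of $a_\pi$, the quantity $\ip{p^{j,i}}{x}$ changes by $(\varsigma Y')_j+Z'_i$. The vectors $(\varsigma Y',Z')$ are the outcomes of an arm of the token game. So nature can follow its strategy from Proposition \ref{prop:token}, which forces $\max_j\min_i\ip{p^{j,i}}{x_T}\le-\varepsilon T$.

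Given $t$ and $l$, extend the play to time $T$ in any way consistent with this strategy. Take $j=l$ if $l\le3$, and $j=1$ otherwise. Choose $i$ with $\ip{p^{j,i}}{x_T}\le-\varepsilon T$. Then $p=p^{j,i}$ satisfies $p_l\le p_*$, and $\ip{p}{x_t}\le\ip{p}{x_T}+L(T-t)$.
\end{proof}

\section{Proofs of results in Section \ref{sec:channel}.}
\subsection{Proof of Proposition \ref{prop:fixed}, Part 1.}\label{app:safe}
A message is \emph{alive} while its total charge is finite. Its \emph{demand} $d_i$ is $\tau T$ minus its total charge, and may be negative. Demands never increase. We write $\sigma$ for the number of rounds left, and we take order statistics over the living messages. We say that the agent \emph{wins} if at the end at most one message is alive or $d_{[2]}\le O(1)$.

We use the following observation repeatedly. Suppose the living messages are placed on the slots of one gadget, with every slot occupied. Then either they are charged according to an outcome of that gadget, or at least one of them dies.

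\begin{lemma}\label{lem:endgame}
Suppose that at least two and at most $k-1$ messages are alive, and that
\begin{equation}\label{eq:guard}
d_{[1]}+\rho\,d_{[2]}\le2\rho\,\sigma+O(1).
\end{equation}
Then the agent can win.
\end{lemma}
\begin{proof}
The agent uses the leader gadget. It places a message of largest demand, the leader, on slot 1, and all other living messages on slot 2. Consider $t$ consecutive rounds without a death, starting from demands $d^0$. Each outcome $(c_1,c_2)$ satisfies $c_1+\rho c_2=2\rho$. Let $F_1$ and $F_2$ be the sums of $c_1-c_2$ and of $c_2$ over these rounds, so that
\[
F_1+(\rho+1)F_2=2\rho t .
\]

Put $\bar d=d+F_2\one$. In each round only the leader's coordinate of $\bar d$ changes, and it falls by at most $2\rho$. So $\bar d_{[2]}$ never increases. It follows that every message that has been the leader satisfies $\bar d_i\ge\bar d_{[2]}-2\rho$ at all later times.

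Let $U$ consist of these messages and the current leader. Then $|U|-1\le k-2=\rho$ and $d^0_{[2]}\ge\bar d_{[2]}$, so
\[
F_1=\sum_{i\in U}(d^0_i-\bar d_i)\le\big(d^0_{[1]}-\bar d_{[1]}\big)+\rho\big(d^0_{[2]}-\bar d_{[2]}+2\rho\big).
\]
Combining the two displays gives
\[
d_{[1]}+\rho d_{[2]}\le d^0_{[1]}+\rho d^0_{[2]}-2\rho t+2\rho^2 .
\]
There are fewer than $k$ rounds with a death, and they do not increase $d_{[1]}+\rho d_{[2]}$. Hence \eqref{eq:guard} persists, with a larger constant, as long as two messages are alive. At $\sigma=0$ it gives $d_{[2]}\le O(1)$.
\end{proof}

\begin{proof}[Proof of Part 1]
While more than $k$ messages are alive, the agent gives $k+1$ of them distinct inputs, and at least one dies. This takes at most $m$ rounds, so we may assume $m\le k$. If $m<k$, then \eqref{eq:guard} holds at the start by \eqref{eq:delta}, and Lemma \ref{lem:endgame} applies.

Let $m=k$. The agent plays in three phases. We show that \eqref{eq:guard} holds throughout the first two. If a message dies during these phases, the agent then wins by Lemma \ref{lem:endgame}.\\

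\textbf{Phase 1.} The agent plays the strategy of Proposition \ref{prop:labelled} on the main gadgets, with message $i$ on slot $i$. The demands are $d=\tau\sigma\one-\delta x_t$. The phase ends at the first time when $\mu_t\ge10L\sigma$, which happens at the latest when $\sigma=0$. Up to and including that time, $\mu_t\le10L\sigma+O(1)$. So by \eqref{eq:invariant} and \eqref{eq:delta},
\begin{equation}\label{eq:central}
\delta\|x_t\|\le10\,\delta\,k!\,L^2\sigma+O(1),\qquad d_{[1]}\le\frac{2\rho}{\rho+1}\,\sigma+O(1).
\end{equation}
This implies \eqref{eq:guard}.\\

\textbf{Phase 2.} Let $d,\sigma,x,l$ be the values at the end of Phase 1. At that time $\mu_t=10L\sigma+O(1)$, so \eqref{eq:invariant} gives
\[
\ip{p}{x}+30QL\sigma\,(p_l-p_*)\ge L\sigma-O(1)\qquad\text{for all }p\in\cP .
\]
Put
\[
r=\one+(\rho-1)e_l,\qquad \sigma'=\frac{30\,\delta QL\,\sigma}{\rho-1}.
\]
Then $\ip{p}{r}=\tau_0+(\rho-1)(p_l-p_*)$. Since $\tau-\delta L=\tau_0$, for all $p\in\cP$ we have
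\[
\ip{p}{d-\sigma'r}=\tau\sigma-\tau_0\sigma'-\delta\big(\ip{p}{x}+30QL\sigma(p_l-p_*)\big)\le\tau_0(\sigma-\sigma')+O(1).
\]
Also $\rho\sigma'\le60\,\delta QL\sigma$. By \eqref{eq:delta} and \eqref{eq:central}, it follows that $\sigma'\le\sigma$ and $\delta\|x\|+\rho\sigma'\le\sigma+O(1)$. As $\tau>1$, every coordinate of $d-\sigma'r$ is at least $-O(1)$.

Take the positive part of $d-\sigma'r$, and scale it down just enough to lie in $(\sigma-\sigma')\cF$. The vectors of $\cP$ have positive coordinates, so both steps move it by $O(1)$. Thus
\[
d=(\sigma-\sigma')v+\sigma'r+O(1)\qquad\text{for some }v\in\cF .
\]
For $\lfloor\sigma-\sigma'\rfloor$ rounds the agent plays steering gadgets, chosen by Lemma \ref{lem:round} to track $v$. The pair (demands, rounds left) stays within $O(1)$ of the segment from $(d,\sigma)$ to $(\sigma'r,\sigma')$.

Consider the linear inequalities
\[
(\text{demand of }i)+\rho\cdot(\text{demand of }i')\le2\rho\cdot(\text{rounds left})+O(1),\qquad i\ne i',\quad i'\ne l .
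\]
They hold at the first endpoint by \eqref{eq:central}, and at the second because $r_i\le\rho$ and $r_{i'}=1$. So they hold throughout the phase. Let $\{i,i'\}$ be two messages with the largest demands, named so that $i'\ne l$. Since $\rho\ge1$, the left side above is at least $d_{[1]}+\rho d_{[2]}$. This gives \eqref{eq:guard}.\\

\textbf{Phase 3.} Every demand except that of $l$ is now at most the number of rounds left plus $O(1)$. The agent plays the plain gadget as long as two messages are alive. Apart from at most $k$ rounds with a death, every living message is charged $1$ in each round. So the agent wins.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}, Part 2.}\label{app:unsafe}
\begin{proof}
At first nature takes as its list the inputs of the $k$ messages, padded with dummies, so that no message dies. A gadget lies in this list exactly when all its slots are occupied. We call such a gadget \emph{complete}.

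We claim that if no main gadget is complete, nature can choose outcomes so that the vector of charges lies in $\cF$. This is clear if a steering gadget is complete, because $\cF$ is invariant under permutations. Otherwise, by \eqref{eq:tau0}, it suffices to make the sum of the charges at most $2k-4$.
\begin{itemize}
\item If the leader gadget is not complete, every charge is at most $1$. The sum is at most $k\le2k-4$.
\item If it is complete and $k-1$ messages are on its second slot, nature picks $(2\rho,0)$. The sum is $2k-4$.
\item If it is complete and fewer messages are on its second slot, nature picks $(0,2)$. If the plain gadget is not complete, the sum is at most $2(k-2)$. If the plain gadget is complete and holds $j\ge2$ messages, the sum is at most $2(k-1-j)+j\le2k-4$.
\end{itemize}
This proves the claim.

Nature maintains a play $x_t$ of the labelled game in which it follows Part 2 of Proposition \ref{prop:labelled}. If a main gadget is complete, the agent has in effect played a permuted arm, and nature answers as in that game. In any other round nature picks charges in $\cF$, and advances the labelled game against an arbitrary arm. Since $\tau_0=\tau-\delta L$, the vector $\mathbf c_t$ of total charges satisfies
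\[
\ip{p}{\mathbf c_t}\le\tau t+\delta\ip{p}{x_t}\qquad\text{for all }p\in\cP .
\]

Put $\tau'=\tau-\delta\varepsilon/2$. Let the demands now be $d=\tau'T\one-\mathbf c_t$, and let $\sigma=T-t$. By Proposition \ref{prop:labelled}, at every time and for every $l$ there is $p\in\cP$ with
\begin{equation}\label{eq:blocked}
p_l\le p_*\qquad\text{and}\qquad\ip{p}{d}\ge\tau_0\sigma+\frac{\delta\varepsilon T}{2}.
\end{equation}
At time $0$ all demands are at most $\rho\sigma$, because $\tau'<2<\rho$. If this strategy were followed to time $T$, some demand would be positive by \eqref{eq:blocked}. So there is a first time at which $d_l>\rho\sigma$ for some $l$. Demands never increase, so $d_l\le\rho(\sigma+1)$ at that time. If all other demands were at most $\sigma$, the vector $p$ of \eqref{eq:blocked} would satisfy
\[
\ip{p}{d}\le\big(1+(\rho-1)p_l\big)\sigma+\rho\le\tau_0\sigma+\rho .
\]
This contradicts \eqref{eq:blocked} for large $T$. Hence $d_{l'}>\sigma$ for some $l'\ne l$.

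From this time on nature takes as its list the inputs of $l$ and $l'$, padded with dummies. It can charge $l$ at most $\rho$ and $l'$ at most $1$ in every round. Indeed, if they complete the plain gadget, both are charged $1$. If they complete the leader gadget, nature picks $(\rho,1)$ when $l$ is on slot 1, and $(0,2)$ when $l$ is on slot 2. In all other cases both are charged $0$. So both messages end with positive demand, and $v_c(k,T)\le\tau'T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:simulation}.}\label{app:rate}
\begin{proof}
Properties 1 and 2 were noted in Section \ref{sec:channel}.\\

\textbf{Property 4.} Let $T_0=\lfloor\log(m_T/k)/\log N_0\rfloor=\theta T+o(T)$. In each of the first $T_0$ rounds, nature picks the block output whose block holds the most messages of total charge zero. At least a fraction $1/N_0$ of these messages keep total charge zero. So at least $k$ such messages remain after $T_0$ rounds. Nature plays the strategy of Proposition \ref{prop:fixed} against $k$ of them. This gives $v_c(m_T,T)\le\tau'(T-T_0)$ for large $T$.\\

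\textbf{Property 3.} Say that a message is \emph{missed} in a round if its input is not in the list. Under $c^h$ each miss costs $h$. Fix $\gamma\in(0,1-\theta)$ and let $T_1=\lceil(\theta+\gamma)T\rceil$.

For the first $T_1$ rounds, draw a codeword for each message, independently and uniformly from $\cU^{T_1}$. Let $\gamma'\in(0,\gamma)$ and $j=\lfloor\gamma'T\rfloor$. For a fixed output sequence, the probability that a given message is missed at most $j$ times is at most $\binom{T_1}{j}N_0^{-(T_1-j)}$. Fix $\gamma'$ so small that $m_T$ times this bound is at most $N_0^{-\gamma T/2}$ for all large $T$. Then the probability that some output sequence has $m'$ such messages is at most $|\cY|^TN_0^{-m'\gamma T/2}$. This is less than $1$ for a suitable constant $m'\ge2$, which does not depend on $T$ or $h$.

The agent uses a codebook for which no such output sequence exists. If $h\ge\tau/\gamma'$, then after $T_1$ rounds fewer than $m'$ messages have total charge below $\tau T$. We add fictitious messages so that there are exactly $m'$ of them.

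For these messages the agent simulates the strategy of Part 1 of Proposition \ref{prop:fixed}, for the matrix $c$ and the horizon
\[
T_2=T-T_1-2^{m'}\lceil\tau T/h\rceil ,
\]
which is positive when $h$ and $T$ are large. In each real round it plays the assignment that the simulation prescribes, and it observes the set $G\subseteq[m']$ of missed messages. If $G$ is non-empty and the round is among the first $\lceil\tau T/h\rceil$ rounds with this set $G$, the agent ignores the output. Otherwise it passes the output to the simulation. At most $2^{m'}\lceil\tau T/h\rceil$ rounds are ignored, so the simulation finishes. The agent then plays arbitrarily.

A message that dies in the simulation has been missed at least $\tau T/h$ times, so its real charge is at least $\tau T$. Since costs are non-negative, every other message has real charge at least its simulated charge. Hence $v_{c^h}(m_T,T)\ge\tau T_2-O(1)$, and
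\[
\liminf_{T\to\infty}\frac{v_{c^h}(m_T,T)}{T}\ge\Big(1-\theta-\gamma-\frac{2^{m'}\tau}{h}\Big)\tau .
\]
Letting $h\to\infty$ and then $\gamma\to0$ completes the proof.
\end{proof}

\end{document}
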